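# Compatible approximation in linearly-solvable MDPs from the product rule

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Todorov's theorem on compatible function approximation and natural policy gradients in linearly-solvable MDPs. The theorem obtains the gradient from a linear system $A\mathbf r=\mathbf k$. We show that $A\mathbf w$ and $-\mathbf k$, where $\mathbf w$ is the policy parameter, are the two terms produced by applying the product rule to the average cost. The proof needs no policy gradient theorem and no analysis of approximation error. The same decomposition gives the continuous-time result without passing to a limit of discrete-time problems.

## 1 Introduction

A function approximator is called compatible if using it in place of the true value function leaves the policy gradient unchanged [10]. Its weights then also determine the natural gradient [5]. For linearly-solvable MDPs (LMDPs), Todorov [11] constructed a compatible approximator defined on states alone. His proof derives a general gradient formula from the Bellman equation, specializes it to Gibbs policies, and computes the bias caused by an approximator. It then finds auxiliary features with which the bias can be removed. The first stage has since been rederived more directly [12]. We know of no simplification of the others.

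Here we bypass these stages by differentiating the balance equation of the stationary density. This device is classical in sensitivity analysis [3, 9] and has been used for policy gradients [2, 7]. Our observation is that, for a Gibbs policy, it yields Todorov's construction in its final form, auxiliary features included. Section 2 proves the main theorem and its natural gradient form (Theorems 3 and 4 of [11]). Section 3 proves the version for diffusions (Theorem 6 of [11]). No result of [11] is assumed.

## 2 Discrete problems

We first fix notation, then give the proof and state the theorem it establishes. The state space $\mathcal X$ is finite until Section 2.4.

### 2.1 Background on LMDPs

The data are a state cost $q(x)$, features $\mathbf f(x)\in\mathbb R^n$, and passive dynamics $p(y|x)$ with a unique stationary density. Periodicity, transient states and linearly dependent features are all allowed. The policy with parameter $\mathbf w\in\mathbb R^n$ and its one-step cost are

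$$\pi(y|x)\triangleq\frac{p(y|x)\exp(-\mathbf w^{\mathsf T}\mathbf f(y))}{Z(x)},\qquad \ell(x)\triangleq q(x)+\sum_y\pi(y|x)\log\frac{\pi(y|x)}{p(y|x)}\tag{1}$$

where $Z(x)$ is the normalizing sum, and terms with $p(y|x)=0$ are omitted. Since $\pi$ and $p$ allow the same transitions, $\pi$ also has a unique stationary density $\mu$. It satisfies the balance equation

$$\mu(y)=\sum_x\mu(x)\pi(y|x)\tag{2}$$

Write $\langle h\rangle\triangleq\sum_x\mu(x)h(x)$ and $\Pi[h](x)\triangleq\sum_y\pi(y|x)h(y)$, and abbreviate $\bar{\mathbf f}\triangleq\Pi[\mathbf f]$. The average cost is $c\triangleq\langle\ell\rangle$. The cost-to-go $v$ is any solution of the Bellman equation

$$\Pi[v]=v+c-\ell\tag{3}$$

For completeness we recall why $v$ exists and $\mu$ is smooth. Every signed solution $\eta$ of $\eta=\eta\Pi$ is a multiple of $\mu$. Indeed $|\eta|\le|\eta|\Pi$, with equality because the total masses agree, so $|\eta|\pm\eta$ are nonnegative and stationary. Hence the range of $I-\Pi$ consists of all functions of mean zero, and (3) is solvable. Also, (2) together with $\sum\mu=1$ is a uniquely solvable linear system, so $\mu$ is smooth in $\mathbf w$ by Cramer's rule.

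### 2.2 The two terms of the policy gradient

Let $\nabla$ denote the gradient in $\mathbf w$. Since $\nabla\log Z=-\bar{\mathbf f}$, we have

$$\nabla\pi(y|x)=\pi(y|x)\big(\bar{\mathbf f}(x)-\mathbf f(y)\big)\tag{4}$$

We use this to evaluate both terms in the product rule

$$\nabla c=\sum_x\mu\,\nabla\ell+\sum_x\ell\,\nabla\mu\tag{5}$$

**The change in the cost.** By (1), $\nabla\ell=\sum_y\nabla\pi\,(1+\log(\pi/p))$. The bracket equals $-\mathbf f(y)^{\mathsf T}\mathbf w$ plus terms independent of $y$, which drop out because $\sum_y\nabla\pi=0$. So by (4), the first term of (5) is $A\mathbf w$, where

$$A\triangleq\sum_{x,y}\mu(x)\pi(y|x)\big(\mathbf f(y)-\bar{\mathbf f}(x)\big)\mathbf f(y)^{\mathsf T}=\big\langle\mathbf f\mathbf f^{\mathsf T}-\bar{\mathbf f}\bar{\mathbf f}^{\mathsf T}\big\rangle\tag{6}$$

The two expressions agree by (2).

**The change in the density.** Differentiate (2) using (4), and move the term containing $\mathbf f(y)$ to the left:

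$$\nabla\mu(y)+\mu(y)\mathbf f(y)=\sum_x\big(\nabla\mu(x)+\mu(x)\bar{\mathbf f}(x)\big)\pi(y|x)\tag{7}$$

Multiply by $v(y)$, sum over $y$, and apply (3):

$$\sum_x(\nabla\mu+\mu\mathbf f)\,v=\sum_x(\nabla\mu+\mu\bar{\mathbf f})(v+c-\ell)$$

The terms $v\nabla\mu$ cancel, and $c\sum_x\nabla\mu=0$. What remains says that the second term of (5) is $-\mathbf k$, where

$$\mathbf k\triangleq\big\langle\mathbf g\,v+\bar{\mathbf f}\,(\ell-c)\big\rangle,\qquad\mathbf g\triangleq\mathbf f-\bar{\mathbf f}\tag{8}$$

Therefore

$$\nabla c=A\mathbf w-\mathbf k\tag{9}$$

The function $v$ enters (8) only through $\langle\mathbf g v\rangle$. A least-squares fit $\tilde v$ of $v$ on the features $\mathbf g$ preserves this vector, because its normal equations are $\langle\mathbf g\tilde v\rangle=\langle\mathbf g v\rangle$. Finally, if $A\mathbf r=\mathbf k$ then (9) reads $\nabla c=A(\mathbf w-\mathbf r)$. This proves

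**Theorem 1** (Theorem 3 of [11]). *Construct $\mathbf r$ as follows:*

1. *choose $\mathbf s$ minimizing $\langle(v-\mathbf s^{\mathsf T}\mathbf g)^2\rangle$, and set $\tilde v=\mathbf s^{\mathsf T}\mathbf g$;*
2. *form $A$ by (6), and form $\mathbf k$ by (8) with $\tilde v$ in place of $v$;*
3. *take any solution of $A\mathbf r=\mathbf k$.*

*Then the gradient of the average cost is exactly*

$$\nabla c=\sum_{x,y}\mu(x)\pi(y|x)\big(\mathbf f(y)-\Pi[\mathbf f](x)\big)\mathbf f(y)^{\mathsf T}(\mathbf w-\mathbf r)\tag{10}$$

In [11], $A$ and $\mathbf k$ are the coefficients of a bias vector, which is defined only after two preliminary gradient theorems. The Bellman equation is used twice there: it is differentiated to obtain the gradient, and later substituted to uncover $\mathbf g$. Above it is used once, at a single policy, and $v$ is never differentiated. The auxiliary features do not have to be designed either, since $\mathbf g$ is the difference between the feature vectors on the two sides of (7).

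### 2.3 Natural policy gradient

The Fisher metric is

$$G\triangleq\sum_{x,y}\mu(x)\pi(y|x)\,\nabla\log\pi(y|x)\,\nabla\log\pi(y|x)^{\mathsf T}\tag{11}$$

For each $x$, the vector $\mathbf f(y)-\bar{\mathbf f}(x)$ has mean zero under $\pi(\cdot|x)$. We may therefore replace the factor $\mathbf f(y)^{\mathsf T}$ in (6) with $(\mathbf f(y)-\bar{\mathbf f}(x))^{\mathsf T}$. By (4), this gives $A=G$.

It follows that step 3 can be carried out even if $A$ is singular. Suppose $A\mathbf z=0$. Then (11) forces $\mathbf z^{\mathsf T}\nabla\pi(y|x)=0$ whenever $\mu(x)>0$. Differentiating (2) shows that $\mathbf z^{\mathsf T}\nabla\mu$ is a signed solution of (2). Its total mass is zero, so it vanishes, and $\mathbf z^{\mathsf T}\mathbf k=-\sum_x\ell\,\mathbf z^{\mathsf T}\nabla\mu=0$. Thus $\mathbf k$ is orthogonal to the kernel of the symmetric matrix $A$, and lies in its range. We have shown

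**Theorem 2** (Theorem 4 of [11], with the singular case included). *The system $A\mathbf r=\mathbf k$ always has a solution, and every solution satisfies $\nabla c=G(\mathbf w-\mathbf r)$. In particular, when $G$ is invertible,*

$$G^{-1}\nabla c=\mathbf w-\mathbf r\tag{12}$$

### 2.4 Infinite state spaces

For finite $\mathcal X$ we have needed no additional assumptions. For countable $\mathcal X$, the objects in the theorem must exist and the series must be well behaved. Such conditions are left implicit in [11]. Our proofs apply unchanged if:

- near $\mathbf w$ the policy has a unique stationary density, which is differentiable at $\mathbf w$;
- the series for $Z$, $\ell$ and $c$, the balance equation, and the normalizations of $\pi$ and $\mu$ can be differentiated termwise;
- $\mathbf f$ and a solution $v$ of (3) are square-integrable under $\mu$, and $\sum_x|\nabla\mu|\,(1+|v|+\Pi[|v|])<\infty$.

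By the Jensen and Cauchy–Schwarz inequalities, the last condition makes the rearranged sums absolutely convergent.

The derivation in [11] tacitly assumes instead that (3) can be differentiated termwise and averaged. The conclusions hold under that convention too. Those operations give

$$\nabla c-\langle\nabla\ell\rangle=\sum_{x,y}\mu(x)\nabla\pi(y|x)\,v(y)=\big\langle\bar{\mathbf f}\,\Pi[v]-\mathbf f v\big\rangle=-\mathbf k$$

which is (9). The double sum also shows that $A\mathbf z=0$ implies $\mathbf z^{\mathsf T}\mathbf k=0$.

## 3 Continuous problems

In [11] the compatible approximator for diffusions is obtained by letting the time step of a discretization tend to zero. Here we apply the product rule to the diffusion itself. We use it in difference form, so that the stationary density need not be differentiable.

### 3.1 Background on linearly-solvable diffusions

The dynamics are $d\mathbf x=(\mathbf a+B\mathbf u)\,dt+C\,d\omega$ and the cost rate is $q+\frac12\mathbf u^{\mathsf T}R\mathbf u$. All coefficients may depend on $\mathbf x$, the matrix $R$ is symmetric positive definite, and

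$$S\triangleq CC^{\mathsf T}=BR^{-1}B^{\mathsf T}$$

Let the features be $C^2$, let $F$ be the matrix with columns $\nabla_{\mathbf x}f_i$, and put $M\triangleq F^{\mathsf T}SF$. Under the policy $\mathbf u=-R^{-1}B^{\mathsf T}F\mathbf w$, the cost rate and the generator are

$$\ell=q+\tfrac12\mathbf w^{\mathsf T}M\mathbf w,\qquad\mathcal L[h]=(\mathbf a-SF\mathbf w)^{\mathsf T}\nabla_{\mathbf x}h+\tfrac12\operatorname{trace}(S\,\nabla_{\mathbf{xx}}h)\tag{13}$$

Brackets again denote stationary averages, and $c=\langle\ell\rangle$. The cost-to-go is a $C^2$ solution of $\mathcal L[v]=c-\ell$.

The metric is $G\triangleq\langle M\rangle$, the average Fisher information per unit time. Indeed an Euler step of length $\tau$ is Gaussian with covariance $\tau S$, and its mean has $\mathbf w$-derivative $-\tau SF$. Its Fisher information is thus $\tau F^{\mathsf T}SS^{+}SF=\tau M$, where $S^+$ is the pseudoinverse.

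Call a $C^2$ function $h$ *regular* for a policy if $h$, $\mathcal L[h]$ and $|C^{\mathsf T}\nabla_{\mathbf x}h|^2$ are integrable under its stationary density. For such $h$,

$$\langle\mathcal L[h]\rangle=0\tag{14}$$

To see this, apply Ito's formula to the stationary process over one unit of time. Both the increment of $h$ and the stochastic integral have mean zero. Some integrability condition is necessary: for $dx=-x\,dt+d\omega$, the equation $\mathcal L[h]=1$ has smooth solutions.

Primes will denote quantities for the parameter $\mathbf w+\boldsymbol\delta$. Where [11] proceeds formally, we assume:

- for all small $\boldsymbol\delta$, the diffusion has a stationary solution with density $\mu'$, and the fixed function $v$ is regular for it;
- at $\boldsymbol\delta=0$, the products $f_if_j$ and $f_iv$ are regular, and $\mathbf f,\mathcal L[\mathbf f],v,\ell$ are square-integrable;
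- $\langle M\rangle'$ and $\langle F^{\mathsf T}S\nabla_{\mathbf x}v\rangle'$ are finite, and continuous at $\boldsymbol\delta=0$.

These conditions hold, for example, if the functions involved are continuous with polynomial growth, and $\mu'$ is weakly continuous in $\boldsymbol\delta$ with locally bounded moments of every order.

### 3.2 Compatible approximation and natural gradient

The product rule in difference form is

$$c'-c=\langle\ell'-\ell\rangle'+\langle\ell-c\rangle'$$

By (13), $\ell'-\ell=\boldsymbol\delta^{\mathsf T}M(\mathbf w+\boldsymbol\delta/2)$ and $\mathcal L'[v]=c-\ell-\boldsymbol\delta^{\mathsf T}F^{\mathsf T}S\nabla_{\mathbf x}v$. The latter has mean zero under $\mu'$ by (14). Hence

$$c'-c=\boldsymbol\delta^{\mathsf T}\Big(\langle M\rangle'\,(\mathbf w+\boldsymbol\delta/2)-\langle F^{\mathsf T}S\nabla_{\mathbf x}v\rangle'\Big)\tag{15}$$

This is a performance difference identity of the kind used in [6]. By continuity of the two averages, $c$ is differentiable at $\mathbf w$, with $\nabla c=G\mathbf w-\langle F^{\mathsf T}S\nabla_{\mathbf x}v\rangle$.

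Next, expanding (13) on a product gives the standard carré du champ identity [1]:

$$\mathcal L[\mathbf fh]=\mathcal L[\mathbf f]\,h+\mathbf f\,\mathcal L[h]+F^{\mathsf T}S\nabla_{\mathbf x}h$$

Average it using (14), first with $h=f_j$ and then with $h=v$:

$$\begin{aligned}G&=\big\langle-\mathcal L[\mathbf f]\,\mathbf f^{\mathsf T}-\mathbf f\,\mathcal L[\mathbf f]^{\mathsf T}\big\rangle\triangleq A\\ \langle F^{\mathsf T}S\nabla_{\mathbf x}v\rangle&=\big\langle-\mathcal L[\mathbf f]\,v+\mathbf f\,(\ell-c)\big\rangle\triangleq\mathbf k\end{aligned}\tag{16}$$

So $\nabla c=A\mathbf w-\mathbf k$ once more. By the normal equations, $\mathbf k$ is unchanged when $v$ is replaced with its least-squares fit on $\mathcal L[\mathbf f]$. If $A\mathbf z=0$ then $SF\mathbf z=0$ almost surely, so $\mathbf z^{\mathsf T}\mathbf k=0$. Hence $\mathbf k$ lies in the range of $A$. This proves

**Theorem 3** (Theorem 6 of [11]). *Under the conditions of Section 3.1, let $\tilde v=\mathbf s^{\mathsf T}\mathcal L[\mathbf f]$ minimize $\langle(v-\tilde v)^2\rangle$. Form $A$ and $\mathbf k$ from the right-hand sides of (16), with $\tilde v$ in place of $v$. Then $A\mathbf r=\mathbf k$ is solvable, and every solution satisfies*

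$$\nabla c=\big\langle F^{\mathsf T}BR^{-1}B^{\mathsf T}F\big\rangle(\mathbf w-\mathbf r)\tag{17}$$

*When $G$ is invertible, the natural gradient is $\mathbf w-\mathbf r$.*

The left-hand sides of (16) show that $A\mathbf r=\mathbf k$ are the normal equations for fitting $F\mathbf r$ to $\nabla_{\mathbf x}v$ with weight matrix $S$. The procedure therefore fits the gradient of $v$ while using only values of $v$. Related fitting criteria are studied in [4, 8].

## 4 Summary

The matrix and vector in Todorov's construction describe the two ways in which a policy change affects the average cost. The vector $A\mathbf w$ accounts for the change in control cost at a fixed state density, and $-\mathbf k$ accounts for the change in state density at a fixed cost. Computing these two terms proves the theorem, and compatibility reduces to the normal equations of one least-squares fit.

The evaluation of the second term in Section 2.2 did not use the form of $\ell$. Thus (8) also gives the sensitivity of the stationary average of any other fixed state function under a Gibbs policy, once $\ell$, $c$ and $v$ are replaced with that function, its average and its cost-to-go.
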